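# How Many Shaping Potentials Does Sparse-Reward Off-Policy Evaluation Need? Tight Bounds for Lazy Reversible Dynamics

Claude

*Autonomous unpublished manuscript*

## Abstract

Reward-shaping control variates for off-policy evaluation (OPE) replace the critic of the doubly robust (DR) estimator with one state potential and one coefficient per step. We determine the limits of this approach for the zero-mean form of these control variates, a binary terminal reward and a deterministic evaluation policy. Suppose that this policy induces a lazy Markov chain that is reversible outside its absorbing states. Let $L\ge\log((T+1)/\mu_{\min})$, where $T$ is the horizon and $\mu_{\min}$ is the smallest mass of the reversible distribution. For $C\log T\le L\le T$ and $e^{-L}\le\varepsilon\le1/e$, we prove that

$$\Theta\Big(\sqrt{L\log(1/\varepsilon)}\,\log(eT/L)\Big)$$

potentials are necessary and sufficient, in the worst case, to match DR with an exact critic up to $\varepsilon$ times the variance of importance sampling. In particular, there are problems on which DR removes 99% of that variance while the best single potential removes a vanishing fraction. The upper bound uses fixed coefficients and does not depend on the behavior policy or on how rare success is. It follows from a pointwise inequality that controls high-order time differences of a reversible chain's value function.

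## 1. Introduction

Off-policy evaluation estimates the value of one policy from trajectories logged under another. When the only reward is a rare success at the end of an episode, per-decision importance sampling (PDIS) is noisy, and the critic that DR uses to correct it is hard to fit. Majumdar, Doshi-Velez and Parbhoo (2026) propose a lighter alternative. They learn a single potential $\Phi(s)$ and weight its shaping differences by coefficients $\lambda_t$ chosen to minimize variance. Their analysis compares the learned potential with the best one in its class. It leaves open how good the best potential can be.

The difficulty is that the value of a state depends on the time remaining. Consider an agent that moves around a ring and succeeds only if it is on a marked cell at the deadline. At each step exactly one cell leads to success, and it is a different cell every time. A product $\lambda_t\Phi(s)$ can rescale a pattern over states but cannot move it. On this ring, as we show below, each potential corrects exactly one step of importance weighting.

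The ring is a perfect clock, and noisy environments keep time less accurately. We show that this limits the number of potentials they can require, and we find that number up to a constant factor.

**Contributions.** For binary terminal rewards, deterministic evaluation policies and the parameter ranges in the abstract, we prove the following.

1. There are lazy reversible problems on which DR removes almost all the variance, while $k$ potentials remove only an $O\big(k/(\sqrt L\log(eT/L))\big)$ fraction (Theorem 4.4).
2. On every lazy reversible problem, $O\big(\sqrt{L\log(1/\varepsilon)}\log(eT/L)\big)$ potentials with explicit coefficients reach accuracy $\varepsilon$ (Theorem 4.5).
3. This number is optimal simultaneously in $T$, $L$ and $\varepsilon$ (Theorem 4.6).

## 2. Related Work

**IS, DR and Shaped Estimators.** PDIS is due to Precup et al. (2000), and sequential DR to Jiang & Li (2016) and Thomas & Brunskill (2016). Our Lemma 4.2 is a special case of the DR variance calculation. Potential-based shaping (Ng et al., 1999) was extended to time-dependent potentials by Devlin & Kudenko (2012). It was used for OPE by Parbhoo et al. (2020) and Majumdar et al. (2026). We know of no earlier bound on the number of potentials required. Marginalized estimators (Xie et al., 2019) change the importance weights themselves and lie outside the class studied here.

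**Low-Rank Structure of Markov Chains.** Beckermann & Townsend (2017) show that Krylov matrices with a Hermitian argument and $T$ columns have $\varepsilon$-rank $O(\log T\log(1/\varepsilon))$ in spectral norm. For a reversible chain, this gives entrywise additive error $\varepsilon$ with rank $O((L+\log(1/\varepsilon))\log T)$. The Chebyshev expansion of Carne (1985) gives rank $O(\sqrt{T(L+\log(1/\varepsilon))})$. We replace $L+\log(1/\varepsilon)$ in the first bound by $\sqrt{L\log(1/\varepsilon)}$. Our error also shrinks with the value being approximated, as sparse rewards require.

**Regularity in Time.** In continuous time, the scale $\sqrt L$ is visible in two earlier results. One is the $L^p$ analyticity angle of symmetric Markov semigroups (Liskevich & Perelmuter, 1995), which controls additive errors. The other is the thermodynamic uncertainty relation of Koyuk & Seifert (2020), which controls the first time derivative. Shkolnikov (2012) gives related entropy bounds. We need high-order bounds in discrete time that scale with the value.

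The form of our inequality follows Wang's (1997) Harnack inequality, which compares points in space under a curvature assumption. The proof combines Bonami's (1970) two-point inequality with a convex functional that is tracked along two flows of different speeds. That device appears in Masuda & Takahashi (1987) and Carbonaro & Dragičević (2017).

## 3. Preliminaries and Notation

**Markov Decision Processes.** A *problem* consists of a finite time-homogeneous MDP, an initial distribution $d_0$, a horizon $T\ge2$, and stationary policies $\pi_b$ and $\pi_e$. Trajectories $(s_0,a_0,\dots,s_T)$ are drawn under the known policy $\pi_b$. We omit discounting, which only rescales a terminal reward. The letters $c,C$ denote positive absolute constants.

**Assumption 1 (Sparse Reward).** The only reward is $R\in\{0,1\}$. Given the trajectory, its mean is $r(s_T)\in[0,1]$.

**Assumption 2 (Deterministic, Covered Evaluation Policy).** The policy $\pi_e$ is deterministic, and $\kappa(s):=1/\pi_b(\pi_e(s)\mid s)$ is finite.

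Let $P$ be the state transition matrix under $\pi_e$, and put $u_j=P^jr$. The value function at time $t$ is $V_t=u_{T-t}$, and the target is $p=d_0P^Tr$. Reaching a goal by time $T$ is the special case of an absorbing goal state.

**Importance Sampling.** Let $\rho_t=\pi_e(a_t|s_t)/\pi_b(a_t|s_t)$, $W_t=\rho_0\cdots\rho_t$ and $W_{-1}=1$. The PDIS return is $Y=W_{T-1}R$, with variance $\sigma^2_{\rm PDIS}$.

**Definition 3.1 (Lazy reversible problems).** A problem is *lazy* if $P(s,s)\ge1/2$ for all $s$. It belongs to $\mathcal M(T,L)$ if, in addition, some probability vector $\mu$ on the non-absorbing states of $P$ satisfies

$$\mu(x)P(x,y)=\mu(y)P(y,x),\qquad \mu(x)\ge(T+1)e^{-L}$$

for all non-absorbing $x,y$.

For suitable $L$, this covers lazy random walks on graphs and lazy two-way movement on chains and tree-shaped mazes, with absorbing goals and traps allowed. The initial distribution and the behavior policy are unrestricted beyond Assumption 2.

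## 4. Shaping Control Variates with Several Potentials

### 4.1. The Estimators

Majumdar et al. use the features $C_{-1}=\Phi(s_0)$ and $C_t=W_t(\Phi(s_{t+1})-\Phi(s_t))$, with the potential set to zero at time $T$. Summation by parts gives

$$\lambda^\top C=\sum_{t=0}^{T-1}\lambda_t(W_{t-1}-W_t)\Phi(s_t)+\sum_{t=0}^{T-1}(\lambda_{t-1}-\lambda_t)W_{t-1}\Phi(s_t).\tag{1}$$

The first sum has mean zero. The second has mean $\sum_t(\lambda_{t-1}-\lambda_t)\mathbb E_{\pi_e}\Phi(s_t)$, which is itself an unknown off-policy value.

Centering all of (1) by its sample mean on the same data cancels the correction and returns PDIS. Centering only the second sum leaves the first. We study this zero-mean form, and allow several potentials.

**Definition 4.1 ($k$-potential estimator).** Given potentials $\Phi_1,\dots,\Phi_k$ and coefficients $\lambda_{t,l}$, the estimator is the sample average of

$$Y_\psi=Y+\sum_{t=0}^{T-1}(W_{t-1}-W_t)\psi_t(s_t),\qquad \psi_t(s)=\sum_{l=1}^k\lambda_{t,l}\Phi_l(s).$$

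Let $\sigma_k^2$ be the infimum of $\operatorname{Var}(Y_\psi)$ over all such choices, that is, over time-by-state matrices $\psi$ of rank at most $k$.

The choice $\psi_t=V_t$ is DR with the exact critic. We call its variance $\sigma^2_{\rm DR}$.

**Lemma 4.2 (Variance identity).** *Let $K=\operatorname{diag}(\kappa)P$ and $m_t(s)=(\kappa(s)-1)(d_0K^t)(s)$. Every $Y_\psi$ has mean $p$. With sums over all states and $0\le t<T$,*

$$\operatorname{Var}(Y_\psi)=\sigma^2_{\rm PDIS}-\sum m_t(2\psi_tV_t-\psi_t^2)=\sigma^2_{\rm DR}+\sum m_t(\psi_t-V_t)^2,\tag{2}$$

$$\sigma^2_{\rm PDIS}=p(1-p)+\sum m_tV_t,\qquad \sigma^2_{\rm DR}=p(1-p)+\sum m_tV_t(1-V_t).\tag{3}$$

*Proof.* We have $\mathbb E[W_{t-1}^2\mathbf 1\{s_t=s\}]=(d_0K^t)(s)$. Given the history up to $s_t$, the ratio $\rho_t$ has mean $1$ and variance $\kappa(s_t)-1$. Hence the terms $D_t=W_{t-1}(1-\rho_t)\psi_t(s_t)$ are martingale differences with $\mathbb ED_t^2=\sum_sm_t\psi_t^2$.

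Since $\mathbb E[Y\mid s_0,\dots,a_t]=W_tV_t(s_t)$, we also have $\mathbb E[YD_t]=-\sum_sm_t\psi_tV_t$. This proves (2). For (3), telescope:

$$\sum m_tV_t=\sum_td_0K^t(K-P)P^{T-t-1}r=d_0K^Tr-p=\mathbb EY^2-p.\qquad\square$$

### 4.2. Theoretical Guarantees

We begin with the ring from the introduction.

**Proposition 4.3 (One step per potential).** *Let the states be $\mathbb Z/T\mathbb Z$, with $d_0$ uniform, $P(s,s+1)=1$, $r=\mathbf 1_{\{0\}}$ and constant $\kappa>1$. Then $\sigma_k^2=\kappa^{T-k}/T-1/T^2$ for $0\le k\le T$.*

*Proof.* Here $V_t=\mathbf 1_{\{t\}}$ and $m_t\equiv(\kappa-1)\kappa^t/T$. The matrix $(\sqrt{m_t}V_t(s))$ is diagonal. By the Eckart–Young theorem, its best rank-$k$ approximation leaves squared error $\sum_{t<T-k}m_t=(\kappa^{T-k}-1)/T$. Add $\sigma^2_{\rm DR}=1/T-1/T^2$. $\square$

The next three theorems are our main results. Throughout, $\ell=\log(1/\varepsilon)$.

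**Theorem 4.4 (Few potentials remove little variance).** *For each $\delta\in(0,1)$ there is a constant $C_\delta$ with the following property. If $C_\delta\log T\le L\le T$, then some problem in $\mathcal M(T,L)$ has $\mathbb EW_{T-1}^2\le2$, $\sigma^2_{\rm PDIS}>0$, and*

$$\sigma^2_{\rm DR}\le\delta\,\sigma^2_{\rm PDIS},\qquad \sigma_k^2\ge\Big(1-\frac{C_\delta\,k}{\sqrt L\,\log(eT/L)}\Big)\sigma^2_{\rm PDIS}\quad\text{for all }k.$$

**Theorem 4.5 (Fixed coefficients suffice).** *Let $1\le\ell\le L\le T$. There are $k\le C\sqrt{L\ell}\,\log(eT/L)$ explicit coefficient sequences, depending only on $T,L,\varepsilon$, such that every problem in $\mathcal M(T,L)$ admits potentials with*

$$(\psi_t(s)-V_t(s))^2\le\varepsilon V_t(s)\quad\text{for all }t,s.\tag{4}$$

*Consequently,*

$$\sigma_k^2\le\sigma^2_{\rm DR}+\varepsilon\,\sigma^2_{\rm PDIS}.\tag{5}$$

*For $L=T$, these conclusions hold for every lazy problem, reversible or not.*

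**Theorem 4.6 (Optimal number of potentials).** *Let $C\log T\le L\le T$, with $C$ sufficiently large, and let $1\le\ell\le L$. The least $k$ for which (5) holds throughout $\mathcal M(T,L)$ is $\Theta\big(\sqrt{L\ell}\,\log(eT/L)\big)$, with absolute implied constants.*

The rest of this section proves Theorem 4.5. Section 5 proves the lower bounds.

### 4.3. Smoothness of the Value Function in Time

We compare the chain with a copy that runs at a slightly different, complex speed. For an integer $\beta\ge2$, let $G(f,h)=(|f|^2/h)^\beta$. This function is convex on $\mathbb C\times(0,\infty)$.

**Lemma 4.7 (Two-point inequality).** *Let $f_1,f_2,\zeta\in\mathbb C$ and $h_1,h_2>0$, with $|\zeta|^2\le1/(6\beta)$. Put $f=(f_1+f_2)/2$, $d=(f_2-f_1)/2$ and $h=(h_1+h_2)/2$. Then*

$$G(f+\zeta d,h)+G(f-\zeta d,h)\le G(f_1,h_1)+G(f_2,h_2).$$

*Proof.* Let $a=|f|$ and $b=|\zeta d|$. Then $|f\pm\zeta d|^2=a^2+b^2\pm y$ for some $|y|\le2ab$. Convexity and the bound $\binom{2\beta}{2i}\le(2\beta)^i\binom\beta i$ give

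$$\frac{|f+\zeta d|^{2\beta}+|f-\zeta d|^{2\beta}}2\le\frac{(a+b)^{2\beta}+(a-b)^{2\beta}}2\le(a^2+2\beta b^2)^\beta\le\Big(|f|^2+\frac{|d|^2}3\Big)^\beta.$$

Write $z_i=|f_i|^2/h_i$ and $z_{1,2}=z\pm w$. Expanding,

$$|f|^2+\frac{|d|^2}3\le\frac13\Big(z_1h_1+z_2h_2+\sqrt{z_1z_2h_1h_2}\Big).$$

The bracket is a quadratic form in $(\sqrt{h_1},\sqrt{h_2})$ with largest eigenvalue $z+\frac12\sqrt{z^2+3w^2}$. Therefore

$$\frac{|f|^2+|d|^2/3}{h}\le\frac23z+\frac13\sqrt{z^2+3w^2}\le\sqrt{z^2+w^2}\le\Big(\frac{z_1^\beta+z_2^\beta}2\Big)^{1/\beta}.$$

The last two steps use concavity of the square root and the power-mean inequality. $\square$

**Lemma 4.8 (Change of speed).** *Let $P_\zeta=P+\zeta(P-I)$ and $0\le j\le T$. At every state:*

*(a) a lazy problem satisfies $|P_\zeta^jr|^2\le e^{j|\zeta|^2}u_j$ for all $\zeta\in\mathbb C$;*

*(b) a problem in $\mathcal M(T,L)$ satisfies $|P_\zeta^jr|^2\le e^{L/\beta}u_j$ for all integers $\beta\ge2$ and all $|\zeta|^2\le1/(6\beta)$.*

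*Proof.* By laziness, $Q=2P-I$ is stochastic, and $P_\zeta=\frac{1-\zeta}2I+\frac{1+\zeta}2Q$. Cauchy–Schwarz gives $|P_\zeta f|^2\le(1+|\zeta|^2)P|f|^2$. Iterating and using $r^2\le r$ proves (a).

For (b), fix $\epsilon_0>0$ and set $f_j=P_\zeta^jr$, $h_j=u_j+\epsilon_0$ and $G_j=G(f_j,h_j)$. Then $G_0\le1$ everywhere, and $G_j=G_0$ at absorbing states. By Jensen's inequality,

$$G_{j+1}(x)\le\sum_yQ(x,y)H(x,y),$$

where

$$H(x,y)=G\Big(\frac{f_j(x)+f_j(y)}2+\zeta\,\frac{f_j(y)-f_j(x)}2,\ \frac{h_j(x)+h_j(y)}2\Big).$$

Lemma 4.7 says that $H(x,y)+H(y,x)\le G_j(x)+G_j(y)$.

Multiply the Jensen bound by $\mu(x)$ and sum over non-absorbing $x$. For non-absorbing $y$, pair $(x,y)$ with $(y,x)$ using detailed balance. For absorbing $y$, use $H(x,y)\le G_j(x)+1$. The result is

$$\sum_x\mu(x)G_{j+1}(x)\le\sum_x\mu(x)G_j(x)+1.$$

Thus $\mu(x)G_j(x)\le T+1$, so $G_j\le e^L$ at every state. Take $\beta$-th roots and let $\epsilon_0\downarrow0$. $\square$

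Write $\nabla u_j=u_j-u_{j-1}$. Define the time scale $\tau_j=j/\sqrt{\min(j,L)}$, which is nondecreasing and at least $\sqrt j$.

**Corollary 4.9 (High-order differences).** *In $\mathcal M(T,L)$, for $j\le T$ and integers $1\le\nu\le\min(j,L)$,*

$$|\nabla^\nu u_j|\le\sqrt{u_j}\,\big(6\sqrt\nu/\tau_j\big)^\nu.$$

*For $j\le L$, laziness alone suffices.*

*Proof.* The binomial theorem gives $P_\zeta^jr=\sum_\nu\binom j\nu\zeta^\nu\nabla^\nu u_j$. We apply Cauchy's coefficient estimate on a circle.

If $j\le L$, use Lemma 4.8(a) on $|\zeta|^2=\nu/j$. Otherwise use Lemma 4.8(b) on $|\zeta|^2=1/(6\beta)$, with $\beta=\lceil2L/\nu\rceil\in[2,3L/\nu]$. The respective bounds on $\binom j\nu|\nabla^\nu u_j|$ are

$$\sqrt{u_j}\,(ej/\nu)^{\nu/2}\qquad\text{and}\qquad\sqrt{u_j}\,(18\sqrt e\,L/\nu)^{\nu/2}.$$

Each is at most $\sqrt{u_j}\,(36\min(j,L)/\nu)^{\nu/2}$. Divide by $\binom j\nu\ge(j/\nu)^\nu$. $\square$

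### 4.4. Constructing the Coefficients and Potentials

*Proof of Theorem 4.5.* Put $q=\lceil\ell\rceil$ and $M=4q$. Since $\mathcal M(T,L)\subseteq\mathcal M(T,8L)$, we may apply Corollary 4.9 with $8L$ in place of $L$, and we define $\tau_j$ accordingly. Note that $M\le8L$.

**Coefficients.** Index time by the number of remaining steps $j=T-t$. Each $j<j_0:=264^2q$ receives its own indicator sequence, so $u_j$ is represented exactly there.

Partition the remaining indices into consecutive windows. A window starting at $j$ ends at $\min(j+\Delta,T)$, where $\Delta=\lfloor\sqrt q\,\tau_j/66\rfloor$. Each window receives the $M$ sequences $1,j,\dots,j^{M-1}$, set to zero outside it.

For $J\ge j_0$, the number of windows starting in $[J,2J)$ is at most

$$1+\frac{66J}{\sqrt q\,\tau_J}\le67\sqrt{\min(J,8L)/q}.$$

Sum over $J=j_0,2j_0,\dots$ up to $T$, multiply by $M$, and add $j_0$. This gives $k\le C\sqrt{L\ell}\log(eT/L)$.

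**Local expansion.** Fix a state, which we suppress from the notation, and a window starting at $j$. Since $\tau_j\ge264\sqrt q$, we have $\Delta+M\le\sqrt q\,\tau_j/33$. For $a,b$ in the window, define

$$\mathcal T_b(a)=\sum_{\nu<M}\binom{a-b+\nu-1}{\nu}\nabla^\nu u_b.$$

This is a polynomial in $a$ of degree less than $M$. Write $u_a-u_b$ as a signed sum of first differences and iterate. This yields the discrete Taylor bound

$$|u_a-\mathcal T_b(a)|\le\left|\binom{a-b+M-1}{M}\right|\max_{j'}|\nabla^Mu_{j'}|,$$

where $j'$ ranges over the window. For $1\le\nu\le M$, Corollary 4.9 gives

$$\left|\binom{a-b+\nu-1}{\nu}\nabla^\nu u_{j'}\right|\le\Big(\frac{e(\Delta+M)}\nu\cdot\frac{6\sqrt\nu}{\tau_j}\Big)^\nu\sqrt{u_{j'}}\le2^{-\nu}(q/\nu)^{\nu/2}\sqrt{u_{j'}}.$$

Now $(q/\nu)^{\nu/2}\le e^{q/5}$ for all $\nu$. At $\nu=M$, the right side is at most $2^{-8q}$. Hence

$$|u_a-\mathcal T_b(a)|\le e^{-5q},\qquad|\mathcal T_b(a)|\le2e^{q/5}\sqrt{u_b}.\tag{6}$$

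**Potentials.** If $u_a\le e^{-q}$ throughout the window, approximate $u$ by zero. The squared error is $u_a^2\le\varepsilon u_a$.

Otherwise some $u_a$ exceeds $e^{-q}$. By (6), every $b$ in the window then satisfies

$$\sqrt{u_b}\ge\frac{e^{-q}-e^{-5q}}{2e^{q/5}}\ge e^{-2q}.$$

Approximate $u$ by $\mathcal T_j$. The squared error at each $b$ is at most $e^{-10q}\le\varepsilon u_b$.

In either case, the polynomial's coefficients define the values of the window's potentials at this state. This proves (4), and (5) follows from (2) and (3). When $L=T$, only the first case of Corollary 4.9 is used, so reversibility is unnecessary. $\square$

## 5. Hard Environments

Both lower bounds use noisy corridors that run at many different speeds. Assume $C_\delta\log T\le L\le T$ with $C_\delta$ large, and put $n=\lfloor L/200\rfloor$. Increasing $C_\delta$ makes $n$ and $T$ as large as needed.

We call a quantity *negligible* if its size is at most $T^Ce^{-cn}$. Our assumption on $L$ makes every such quantity below at most $e^{-c_0n}$, for an absolute $c_0>0$.

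**Speeds.** The available speeds are $v\in\{16^{-1},\dots,16^{-B}\}$, where

$$B=\lfloor\log_{16}(T/(10n))\rfloor\ge c\log(eT/L).$$

Speed $v$ has the integer time scale $J_v=n/v$, which satisfies $5J_v\le T/2$.

**Environment Structure.** Episodes start at a hub. There are $N\le Bn$ corridors. Corridor $i$ has a gate $g_i$, cells $-n,\dots,5n$, a speed $v_i$, and a reward function $r_i$ supported on cells $[n,4n)$. All other states have $r=0$. With $\alpha=T^{-4}$ and $\eta=2^{-n}$, the transitions under $\pi_e$ are as follows.

- The hub moves to $g_i$ with probability $\alpha v_i$.
- A gate moves to its cell $0$ with probability $1/2-\eta$, and to the hub with probability $\eta$.
- An interior cell moves right with probability $2v_i$ and left with probability $v_i$. Cell $0$ also moves to its gate with probability $\eta$.
- Cells $-n$ and $5n$ are absorbing. All remaining probability is placed on self-loops.

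**Policies.** The policies agree except at gates. There, $\pi_b$ follows $\pi_e$ with probability $1/\kappa$, and otherwise takes an action leading to cell $-n$. We set $\kappa=2(A+1)/(A+2)\in[3/2,2)$, where $A\ge2$ depends only on $\delta$.

Write $u_{ij}=u_j(g_i)$ and $b_i=v_i\sum_{j=1}^{T-1}u_{ij}$. The following two lemmas are proved in Appendix A.

**Lemma 5.1 (Weights).** *The problem lies in $\mathcal M(T,L)$, with $\mathbb EW_{T-1}^2\le2$ and $p\le\alpha\sum_ib_i$. The weight $m_t(s)$ vanishes unless $s$ is a gate and $t\ge1$. For $1\le t<T$,*

$$\alpha v_i/3\le m_t(g_i)\le2A\alpha v_i.$$

*For $T/2\le t<T$, also $m_t(g_i)\ge A\alpha v_i/2$.*

For speed $v$, let $X$ be the walk on $\mathbb Z$ started at $0$, with steps $+1,-1,0$ of probabilities $2v,v,1-3v$. Let $\Gamma$ be independent of $X$, with $\Pr(\Gamma=j)=2^{-j}$ for $j\ge1$. Put $\xi_j=X_{(j-\Gamma)^+}$.

**Lemma 5.2 (Motion in a corridor).** *For a corridor $i$ of speed $v$:*

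*(a) $u_{ij}-\mathbb Er_i(\xi_j)$ is negligible for $j\le T$;*

*(b) except with negligible probability, $|\xi_j-vj|\le\max(n,vj)/10$ for all $j\le T$;*

*(c) $\mathbb E(\xi_j-vj)^2\le16n$ for $j\le5J_v$.*

By (a) and (b), $u_{ij}$ is negligible outside $(J_v/2,5J_v)$. These intervals are disjoint for different speeds.

### 5.1. Corridors with Goal Segments

*Proof of Theorem 4.4.* Take $A=16/\delta$, $D=528/\delta$ and $w=\lceil D\sqrt n\rceil$. Choose $\lfloor n/w\rfloor$ disjoint integer segments $[x,x+w)$ inside $[n,2n)$. Create one corridor for each speed and segment, with $r_i$ the indicator of that segment. Then

$$N=B\lfloor n/w\rfloor\ge c_\delta\sqrt L\log(eT/L).$$

Segments of the same speed are disjoint, and at each $j$ at most one speed contributes non-negligibly. Hence

$$\sum_iu_{ij}\le2\quad\text{for every }j\le T.\tag{7}$$

**DR removes almost all the variance.** Let $e_{ij}$ indicate that $v_ij$ lies in the segment of corridor $i$. If $r_i(\xi_j)\ne e_{ij}$, then $|\xi_j-v_ij|\ge|y-v_ij|$ for one of the segment's two endpoints $y$. For each endpoint,

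$$v_i\sum_j\min\Big(1,\frac{16n}{(y-v_ij)^2}\Big)\le v_i+16\sqrt n.$$

Apply Chebyshev's inequality for $j\le5J_{v_i}$; larger $j$ contribute negligibly. We obtain

$$v_i\sum_{j<T}|u_{ij}-e_{ij}|\le33\sqrt n\le33w/D.$$

Also $v_i\sum_je_{ij}=w$, and $e_{ij}=0$ for $j>T/2$. It follows that

$$b_i\le2w,\qquad v_i\sum_{j\le T/2}u_{ij}\ge\frac w2,\qquad v_i\sum_{j<T}u_{ij}(1-u_{ij})\le\frac{33w}D.$$

By (3) and Lemma 5.1,

$$\sigma^2_{\rm PDIS}\ge\frac{A\alpha Nw}4,\qquad\sigma^2_{\rm DR}\le\Big(2+\frac{66A}D\Big)\alpha Nw.\tag{8}$$

The ratio $\sigma^2_{\rm DR}/\sigma^2_{\rm PDIS}$ is therefore at most $8/A+264/D=\delta$.

**Each potential removes little.** Let $\psi$ have rank at most $k$. The vectors $\psi^{(i)}=(\psi_{T-j}(g_i))_{1\le j<T}$ lie in a common subspace of dimension at most $k$. Let $\Pi$ be the orthogonal projection onto it, and put $z_i=(m_{T-j}(g_i)u_{ij})_{1\le j<T}$. By (2),

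$$\sigma^2_{\rm PDIS}-\operatorname{Var}(Y_\psi)\le\sum_i\Big(2\langle\Pi z_i,\psi^{(i)}\rangle-\frac{\alpha v_i}3\|\psi^{(i)}\|^2\Big)\le\sum_i\frac{3\|\Pi z_i\|^2}{\alpha v_i}.$$

For any unit vector $\phi$, Cauchy–Schwarz and (7) give

$$\sum_i\frac{3\langle z_i,\phi\rangle^2}{\alpha v_i}\le12A^2\alpha\sum_ib_i\sum_ju_{ij}\phi_j^2\le48A^2\alpha w.$$

Sum over an orthonormal basis of the subspace. The variance removed is at most $48kA^2\alpha w$. By (8), this is at most $(192Ak/N)\,\sigma^2_{\rm PDIS}$. $\square$

### 5.2. Corridors with Oscillating Rewards

*Proof of Theorem 4.6.* The upper bound is Theorem 4.5. For $1\le\ell<20$, the lower bound follows from Theorem 4.4 with $\delta=1/4$, because $3/4>1/e$. So assume $\ell\ge20$, and take $A=2$.

Let $F=\lfloor c_1\sqrt{n\ell}\rfloor$. Since $\ell\le L\le400n$, a small absolute constant $c_1$ ensures

$$F\le n/11,\qquad480F^2/n\le\min(\ell/4,\ c_0n/2).$$

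We have $F\ge1$ because $n$ is large. Create one corridor for each speed $v$ and each $f\in\{1,\dots,F\}$, so that $N=BF$.

**Rewards.** Fix such a corridor, and write $\omega=2\pi f/J_v$ and $\iota=\sqrt{-1}$. Let $\theta$ be the first time $X$ reaches $1$. Wald's identities give $\mathbb E\theta=1/v$ and $\operatorname{Var}\theta\le3/v^2$. Thus $\varphi=\mathbb Ee^{-\iota\omega\theta}$ satisfies

$$1\ge|\varphi|\ge1-\tfrac12\omega^2\operatorname{Var}\theta\ge1-60f^2/n^2\ge e^{-120f^2/n^2}.$$

Define

$$r_i(x)=\tfrac12+\tfrac12\operatorname{Re}\varphi^{4n-x}\in[0,1],\qquad n\le x<4n.$$

**Values at the gates.** Let $\theta'$ be the first time $\xi$ reaches $4n$. It is the sum of $\Gamma$ and $4n$ independent copies of $\theta$. Since $|\mathbb Ee^{-\iota\omega\Gamma}|\ge1/3$, the number $\chi_i=\mathbb Ee^{-\iota\omega\theta'}$ satisfies

$$|\chi_i|\ge\tfrac13e^{-480F^2/n}.$$

For $2J_v\le j<3J_v$, the event $\{\theta'>j,\ \xi_j\ge n\}$ fails with negligible probability, by Lemma 5.2(b). On this event, the Markov property identifies $\varphi^{4n-\xi_j}$ with the conditional expectation of $e^{-\iota\omega(\theta'-j)}$ given the past. Therefore

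$$u_{ij}=\tfrac12+\tfrac12\operatorname{Re}\big(\chi_ie^{\iota\omega j}\big)+\text{negligible},\qquad2J_v\le j<3J_v.\tag{9}$$

**Singular values.** Form the matrix $U=(u_{ij}/\sqrt{J_{v_i}})$, with one column per corridor and with rows $j$ in the blocks $[2J_v,3J_v)$. Subtract from each column its mean on each block. This is an orthogonal projection, so it cannot increase singular values.

Up to negligible error, each projected column is the sinusoid in (9), divided by $\sqrt{J_v}$, on its own block and is zero elsewhere. Since $1\le f<J_v/2$, these columns are orthogonal, with norms $|\chi_i|/\sqrt8$. All $N$ singular values of $U$ are therefore at least

$$\frac{e^{-480F^2/n}}{3\sqrt8}-e^{-c_0n}\ge\frac{e^{-480F^2/n}}{10}\ge\frac{e^{-\ell/4}}{10}.$$

Let $k\le N/2$. Lemma 5.1 gives $m_{T-j}(g_i)\ge\alpha n/(3J_{v_i})$. By (2) and the Eckart–Young theorem,

$$\sigma_k^2-\sigma^2_{\rm DR}\ge\frac{\alpha n}3\min_{\operatorname{rank}\Psi\le k}\|U-\Psi\|_F^2\ge\frac{\alpha nN}{600}\,e^{-\ell/2}.$$

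Finally, $b_i\le5n$, since $u_{ij}$ is negligible outside $(J_{v_i}/2,5J_{v_i})$. So (3) and Lemma 5.1 give $\sigma^2_{\rm PDIS}\le25\alpha nN$. For $\ell\ge20$,

$$\frac{\sigma_k^2-\sigma^2_{\rm DR}}{\sigma^2_{\rm PDIS}}\ge\frac{e^{-\ell/2}}{15000}>e^{-\ell}.$$

Hence (5) requires $k>BF/2\ge c\sqrt{L\ell}\log(eT/L)$. $\square$

## 6. Results and Discussion

**The dynamics determine how many potentials are needed.** At accuracy $\varepsilon=1/e$ in (5), the worst-case numbers are as follows.

| Dynamics under $\pi_e$ | Potentials | Source |
|---|---|---|
| Arbitrary | $\Theta(T)$ | Proposition 4.3, $\kappa=4^{1/T}$ |
| Lazy | $\Theta(\sqrt T)$ | Theorems 4.5 and 4.6, $L=T$ |
| $\mathcal M(T,L)$, $C\log T\le L\le T$ | $\Theta(\sqrt L\log(eT/L))$ | Theorem 4.6 |
| $\mathcal M(T,C\log T)$ | $\Theta(\log^{3/2}T)$ | Theorem 4.6 |

**Better training cannot close the gap.** The lower bounds cover every potential and every choice of coefficients. If these are learned on separate data, conditioning on that data shows that the variance per held-out trajectory is still at least $\sigma_k^2$. Exploding importance weights play no part, since the examples have $\mathbb EW_{T-1}^2\le2$.

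**Learned coefficients do not improve the worst-case order.** The fixed piecewise polynomials of Section 4.4 already attain it. With these coefficients, minimizing the variance over tabular or linearly parameterized potentials is a linear least-squares problem.

**Scope of the lower bounds.** They concern the estimators of Definition 4.1. They do not apply to an estimator given the exact mean of the second sum in (1), which requires off-policy information beyond the logs. They also assume that potentials do not receive time as an input. A potential that does can represent $V_t$ itself, and is then a full DR critic.

## 7. Conclusions and Future Work

A single shaping potential can miss nearly all the variance reduction available to DR. For lazy reversible dynamics, binary terminal rewards and deterministic evaluation policies, we found the number of potentials that closes this gap, up to constants, in the stated parameter range. These results describe what the best potentials achieve. The sample complexity of learning them remains open, as does the corresponding count for stochastic evaluation policies.

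## Impact Statement

This work is theoretical. It identifies a limitation of shaped estimators that additional training data cannot remove, which may matter when they are used to evaluate decisions with deadlines.

## A. Estimates for the Hard Environments

For $C_\delta$ large, the construction satisfies

$$N\le T^2,\qquad\sum_i\alpha v_i\le T^{-2},\qquad\eta\le T^{-5}\le\alpha v_i,\qquad T\ge2A.$$

### A.1. Proof of Lemma 5.1

**Membership.** Every holding probability is at least $1/2$. The non-absorbing states form a tree whose edges can be crossed in both directions, so detailed balance defines a probability vector $\mu$.

The ratio of $\mu$ at a gate to $\mu$ at the hub lies in $[1,2^n]$. The same holds for cell $0$ relative to its gate. Each step to the right doubles $\mu$. Hence $\mu_{\max}/\mu_{\min}\le2^{8n}$. There are at most $T^3$ states, so

$$(T+1)/\mu_{\min}\le2T^42^{8n}\le2^{9n}\le e^L.$$

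**Upper bounds on the weights.** Let $y_t=d_0K^t$, with total mass $|y_t|$. Since $\eta\le\alpha v_i$,

$$y_{t+1}(g_i)\le\alpha v_i|y_t|+\frac\kappa2\,y_t(g_i),\qquad|y_{t+1}|=|y_t|+\sum_im_t(g_i).$$

Our choice of $\kappa$ gives $A=(\kappa-1)/(1-\kappa/2)$. A joint induction on $t\le T$ now yields

$$m_t(g_i)\le2A\alpha v_i,\qquad|y_t|\le1+2At/T^2\le2.$$

In particular, $\mathbb EW_{T-1}^2=|y_T|\le2$. The weights vanish off the gates because the policies agree there. They vanish at $t=0$ because episodes start at the hub.

**Lower bounds on the weights.** The mass of $y_t$ at the hub is at least $(1-T^{-2})^T\ge3/4$. Keeping only paths that wait at the hub and then at $g_i$ gives

$$m_t(g_i)\ge\tfrac34(\kappa-1)\alpha v_i\sum_{l<t}(\kappa/2)^l=\tfrac34A\alpha v_i\big(1-(\kappa/2)^t\big).$$

For $t\ge1$, the term $l=0$ alone is at least $\alpha v_i/3$. For $t\ge T/2$ and $T$ large, the right side is at least $A\alpha v_i/2$.

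**Value.** The first departure from the hub reaches $g_i$ at a given time $t$ with probability at most $\alpha v_i$. The value from then on is $u_{i,T-t}$, and $u_{i0}=0$. Summing over $t$ and $i$ gives $p\le\alpha\sum_ib_i$. $\square$

### A.2. Proof of Lemma 5.2

(a) Start the chain at $g_i$ and couple it with $\xi$, letting $\Gamma$ be the time spent at the gate. The two rewards agree unless one of three events occurs:

- a transition of probability $\eta$ is taken;
- the walk reaches $-n$;
- the walk returns below $4n$ after reaching $5n$.

The first has probability at most $T\eta$. By the gambler's ruin formula, each of the others has probability at most $2^{-n}$.

(b) We have $v\Gamma\le n/20$ except with probability $Ce^{-cn}$. Given $\Gamma$, the variable $\xi_j-v(j-\Gamma)^+$ is a sum of independent centered steps. Each is bounded by $2$, and their total variance is at most $3vj$. Bernstein's inequality bounds the probability of a deviation exceeding $\max(n,vj)/20$ by $2e^{-cn}$. Take a union bound over $j\le T$.

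(c) Conditioning on $\Gamma$ and using $\mathbb E\Gamma^2=6$ gives

$$\mathbb E(\xi_j-vj)^2\le3vj+v^2\,\mathbb E\Gamma^2\le15n+1\le16n.\qquad\square$$
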